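# Variance Penalizing AdaBoost for Every Trade-off Parameter in an Optimal Number of Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

The VadaBoost algorithm of Shivaswamy and Jebara penalizes the sample variance of the exponential loss with a weight $\lambda$. Its derivation requires $\lambda\le1$, and its iteration bound covers only $\lambda=0$ with a fixed weak learner error. This paper removes both restrictions by clipping the final vote. For every $\lambda\ge0$, the resulting algorithm comes within a factor $e^\varepsilon$ of the cost of any combination of weak learners with $\ell_1$-norm $B$ after

$$O\!\left(B^2\varepsilon^{-2}\log(1+(1+\lambda)\varepsilon)\right)$$

iterations. The guarantee is global, although the cost is non-convex for $\lambda>1$. It assumes no separability and does not depend on the sample size. A lower bound shows that this number of iterations is optimal in $\lambda$, $B$ and $\varepsilon$ simultaneously. Without clipping, the same guarantee is NP-hard to achieve for every $\lambda>1$.

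## 1 Introduction

AdaBoost [6] judges a function by its average exponential loss on the training set. Empirical Bernstein bounds suggest that the spread of the losses matters too, since an average with small sample variance is a more reliable estimate of the risk. This led Maurer and Pontil [10] to propose sample variance penalization. Their criterion is generally non-convex, and they left its efficient implementation open.

Shivaswamy and Jebara brought the criterion to boosting. Their EBBoost algorithm [13] enumerates all weak learners, whereas VadaBoost [14] only passes weights to a weak learner. VadaBoost rests on an upper bound on the cost that holds for $0\le\lambda\le1$ [14, Theorem 3]. For $\lambda=0$ and a constant error rate, it needs at most twice as many iterations as AdaBoost [14, Theorem 5]. Neither theorem compares the final cost with the best achievable cost.

Later work turned to convex surrogates. For a variance penalty $\tau$ and losses of range $M$, the robust risk of Duchi and Namkoong [4, Theorem 1] lies within $M\tau^2/n$ of the penalized objective. The two agree when the variance is large enough. Levy et al. [8] give gradient methods for such risks, and Blanchet et al. [1] give a related boosting method without a rate. For unpenalized exponential loss, Mukherjee, Rudin and Schapire [11] show that AdaBoost with rescaling comes within $\varepsilon$ of any combination of norm $B$ in $3B^2/\varepsilon$ iterations.

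This paper treats the penalized cost itself, for all $\lambda\ge0$. Theorem 2 extends the VadaBoost upper bound. Theorems 5 and 7, the main results, determine the number of iterations needed for global optimality up to an absolute constant. Corollary 6 transfers the guarantee to the criterion of [10], and Theorem 8 explains why the output has to be clipped.

Several ingredients are borrowed. Making a mean-variance functional monotone by truncation is an idea from portfolio theory [9, 2], and the same truncated square appears in the dual of the robust risk [8]. The rescaling step and its recursion come from [11]. Smoothing by a random perturbation is standard [3], and iteration counts of the form $\log(\cdot)/\varepsilon^2$ are familiar from soft margin boosting [15].

Let $(X_i,y_i)_{i=1}^n$ be a training set with $y_i\in\{\pm1\}$. Let $\mathcal H$ be a set of $\pm1$-valued weak learners that is closed under negation. We assume that none classifies the whole sample correctly, since the problem is otherwise trivial. A combination $g=\sum_ja_jG_j$ has norm at most $B$ if $\sum_j|a_j|\le B$. The symbols $\mathbf E$ and $\mathrm{Var}$ refer to a uniformly drawn training example, together with any auxiliary randomness. We write $\ell_f=e^{-yf(X)}$ and $t_+=\max(t,0)$. Clipping $f$ at level $c\in[0,\infty]$ gives $\max(-c,\min(c,f))$.

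## 2 Algorithms

With the exponential loss, sample variance penalization minimizes

$$F(f)=\mathbf E\ell_f+\tau\sqrt{\mathrm{Var}(\ell_f)/n}.\tag{1}$$

The associated cost in [13, 14], divided by $n^2$, is

$$C(f)=Q(\ell_f),\qquad Q(Z)=(\mathbf EZ)^2+\lambda\,\mathrm{Var}(Z)=\lambda\mathbf EZ^2-(\lambda-1)(\mathbf EZ)^2.\tag{2}$$

VadaBoost gives an example with loss $\ell_i$ a weight proportional to $\lambda\ell_i^2+(1-\lambda)\ell_i\mathbf E\ell_f$. For $\lambda>1$, this is negative on examples with very small loss, because the cost would fall if their margins shrank. Our algorithm leaves that shrinking to a final clipping step.

The algorithm has a smoothing parameter $\beta\in[4,\infty]$, with $\beta=\infty$ whenever $\lambda\le1$. Let $r$ be independent of the example, with $\Pr(r>t)=t^{-\beta}$ for $t\ge1$. If $\beta=\infty$, then $r=1$. Given $f$, put $Z=r\ell_f$. Set $\theta=0$ if $\lambda\le1$. Otherwise let $\theta>0$ be the unique root of

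$$\theta=(\lambda-1)\,\mathbf E(Z-\theta)_+.\tag{3}$$

Define

$$\bar Z=\max(Z,\theta),\qquad p=\lambda\bar Z-(\lambda-1)\mathbf E\bar Z,\qquad u_i=\mathbf E[pZ\mid i],\qquad W(f)=Q(\bar Z).\tag{4}$$

Let $\hat f$ be $f$ clipped at level $(\log(1/\theta))_+$. Finally, set

$$L=\begin{cases}2,&\lambda\le1,\\ \min(1+\lambda,\beta),&\lambda>1,\end{cases}\qquad k=\sqrt{2L},\qquad \delta=\frac{6+2\log(1+\lambda/\beta)}{\beta},$$

with $\delta=0$ when $\beta=\infty$.

---

**Algorithm 1** Clipped VadaBoost. Require: $(X_i,y_i)_{i=1}^n$, parameters $\lambda\ge0$ and $\beta$, weak learners $\mathcal H$

1. Set $f_0\leftarrow0$.
2. For $s\leftarrow1$ to $S$:
   - Compute the weights $u_i$ of $f_{s-1}$ and obtain a weak learner $G^s$ from them.
   - Set $\gamma_s\leftarrow\sum_iu_iy_iG^s(X_i)/\sum_iu_i$. If $\gamma_s\le0$, return $\hat f_{s-1}$.
   - Set $\alpha_s\leftarrow\frac1{2k}\log\frac{k+2\gamma_s}{k-2\gamma_s}$.
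   - Set $f_s\leftarrow t\,(f_{s-1}+\alpha_sG^s)$, with $t\in[0,1]$ chosen to minimize $W(f_s)$.
3. Return $\hat f_S$.

---

We call $\gamma_s$ the edge of $G^s$. It equals one minus twice the weighted error. For $\lambda\le1$, the weights and $\alpha_s$ are those of VadaBoost, and no clipping occurs. For $\lambda>1$ and $\beta=\infty$, the weights are $u_i=\lambda\ell_i(\ell_i-\theta)_+$.

The variable $r$ is never sampled. For finite $\beta$, with $z_i=\max(\ell_i,\theta)$, integration gives

$$\mathbf E[(Z-\theta)_+\mid i]=\Big(\frac{\ell_i}{z_i}\Big)^{\beta}\Big(\frac{\beta z_i}{\beta-1}-\theta\Big),\qquad u_i=\lambda\beta z_i\Big(\frac{\ell_i}{z_i}\Big)^{\beta}\Big(\frac{z_i}{\beta-2}-\frac{\theta}{\beta-1}\Big).$$

An iteration thus consists of one weak learner call and scalar searches for $\theta$ and $t$. We take these searches to be exact.

## 3 Derivation of Clipped VadaBoost

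We first relate $W$ to the cost of the output. For $\lambda>1$, minimizing a quadratic shows that

$$Q(Z)=\min_\vartheta\ \lambda\Big(\mathbf E(Z-\vartheta)^2+\frac{\vartheta^2}{\lambda-1}\Big),\quad\text{attained at }\vartheta=\Big(1-\frac1\lambda\Big)\mathbf EZ.\tag{5}$$

Its one-sided version is

$$\Psi(Z,\vartheta)=\lambda\Big(\mathbf E(Z-\vartheta)_+^2+\frac{\vartheta^2}{\lambda-1}\Big).$$

**Lemma 1** *For every $f$, we have $p\ge0$, $W(f)=\frac1n\sum_iu_i$ and $C(\hat f)\le W(f)$. If $\lambda>1$, then also $p=\lambda(Z-\theta)_+$ and $W(f)=\Psi(Z,\theta)=\min_\vartheta\Psi(Z,\vartheta)$.*

**Proof** For $\lambda\le1$, the claims follow from $\bar Z=\ell_f$ and $\hat f=f$. Let $\lambda>1$.

Equation (3) is the stationarity condition of the strictly convex function $\Psi(Z,\cdot)$. Since $\bar Z-\theta=(Z-\theta)_+$, it also gives $\mathbf E\bar Z=\lambda\theta/(\lambda-1)$. Hence $p=\lambda(Z-\theta)_+$, and $\theta$ is the minimizer in (5) for $\bar Z$. It follows that $Q(\bar Z)=\Psi(Z,\theta)$. Moreover, $p$ vanishes wherever $Z\ne\bar Z$, so $\frac1n\sum_iu_i=\mathbf E[p\bar Z]=Q(\bar Z)$.

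If $\theta\ge1$, then $\hat f=0$ and $C(\hat f)=1\le(\mathbf E\bar Z)^2\le W(f)$. If $\theta<1$, then $\ell_{\hat f}=\min(\max(\ell_f,\theta),1/\theta)$. Since $r\ge1$,

$$0\le\ell_{\hat f}-\theta\le(Z-\theta)_+.$$

Taking $\vartheta=\theta$ in (5) gives $C(\hat f)\le\Psi(Z,\theta)$. ∎

**Theorem 2** *Let $\lambda\ge0$, let $G$ have edge $\gamma$ under the weights of $f$, and put $V(\alpha)=W(f+\alpha G)$. For every real $\alpha$,*

$$V(\alpha)\le U(\alpha):=W(f)\Big(\cosh k\alpha-\frac{2\gamma}k\sinh k\alpha\Big),$$

*with equality at $\alpha=0$.*

**Proof** Put $h=yG(X)$. Let $Z_\alpha=Ze^{-\alpha h}$, $\theta_\alpha$ and $p_\alpha$ be the quantities associated with $f+\alpha G$. We claim that $V'$ is locally Lipschitz and that

$$V'(\alpha)=-2\mathbf E[hp_\alpha Z_\alpha],\qquad V''\le2LV\quad\text{almost everywhere}.\tag{6}$$

For $\lambda\le1$, differentiating (2) gives the first formula and

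$$V''=4\lambda\mathbf EZ_\alpha^2+2(1-\lambda)\big((\mathbf E[hZ_\alpha])^2+(\mathbf EZ_\alpha)^2\big)\le4V.$$

Let $\lambda>1$. The map $\vartheta\mapsto\vartheta-(\lambda-1)\mathbf E(Z_\alpha-\vartheta)_+$ has slope at least one. Therefore $|\theta_\alpha-\theta_{\alpha'}|\le(\lambda-1)\mathbf E|Z_\alpha-Z_{\alpha'}|$. Since $\Psi(Z_\alpha,\vartheta)$ is continuously differentiable in $(\alpha,\vartheta)$, Lemma 1 and the envelope theorem give the formula for $V'$. Both $Z_\alpha$ and $p_\alpha$ are locally Lipschitz in $\alpha$ in the $L^2$ norm, so $V'$ is locally Lipschitz.

Fix a point $a$ at which $V''$ exists. The function $\psi(\alpha)=\Psi(Z_\alpha,\theta_a)$ lies above $V$ and touches it at $a$. Thus $V''(a)$ is at most $\psi''_+(a)$, the right derivative of

$$\psi'(\alpha)=-2\lambda\,\mathbf E[hZ_\alpha(Z_\alpha-\theta_a)_+].$$

We bound this derivative in two ways. First, by dominated convergence and $h^2=1$,

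$$\psi''_+(a)\le2\lambda\mathbf E[Z_a^2\mathbf 1_{Z_a\ge\theta_a}]+2\mathbf E[p_aZ_a]\le2(\lambda+1)V(a).$$

The last step uses $\mathbf E\bar Z_a^2\le Q(\bar Z_a)$, which holds for $\lambda\ge1$.

Second, suppose that $\beta$ is finite, and put $\phi(v)=\lambda v(v-\theta_a)_+$. At the fixed level $\theta_a$, an example with loss $x$ has weight

$$u(x)=\mathbf E\phi(xr)=\beta x^\beta\int_x^\infty\phi(v)v^{-\beta-1}dv.$$

Hence $xu'(x)=\beta u(x)-\beta\phi(x)\le\beta u(x)$. If $x_i$ are the losses of $f+aG$, then

$$\psi''_+(a)=\frac2n\sum_ix_iu'(x_i)\le2\beta V(a).$$

The two estimates establish (6).

Finally, $D=U-V$ satisfies $D(0)=D'(0)=0$ and $D''-k^2D\ge0$ almost everywhere. Therefore, for either sign of $\alpha$,

$$D(\alpha)=\frac1k\int_0^\alpha\sinh(k(\alpha-t))\,\big(D''(t)-k^2D(t)\big)\,dt\ge0.\qquad∎$$

For $\lambda\le1$, we have $U(\alpha)=\frac1n\sum_iu_ie^{-2\alpha y_iG(X_i)}$, which is the bound of [14, Theorem 3]. For $\lambda>1$ and $\beta=\infty$, the value of $k$ cannot be lowered. Indeed, at $f=0$ a weak learner with edge zero gives $V(\alpha)=\cosh^2\alpha+\lambda\sinh^2\alpha$ near zero, so $V''(0)=2(1+\lambda)$.

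**Corollary 3** *Every completed iteration of Algorithm 1 satisfies*

$$W(f_s)\le W(f_{s-1})\sqrt{1-2\gamma_s^2/L}\le W(f_{s-1})\,e^{-\gamma_s^2/L}.$$

**Proof** The step satisfies $\tanh k\alpha_s=2\gamma_s/k$, so $U(\alpha_s)=W(f_{s-1})\sqrt{1-4\gamma_s^2/k^2}$. Rescaling cannot increase $W$, since $t=1$ is allowed. ∎

## 4 How many iterations are needed?

We now compare the algorithm with an arbitrary competitor $g$. The next lemma takes the place of convexity, which $C$ lacks.

**Lemma 4** *Let $\bar u_i=u_i/\sum_ju_j$ be the normalized weights of $f$. For every $g$,*

$$\log W(f)\le\log C(g)+\delta+2\sum_i\bar u_iy_i\big(g(X_i)-f(X_i)\big).$$

**Proof** We first find a variable $\bar r\ge r$ such that

$$Q(\bar r\ell_g)\le e^\delta C(g).\tag{7}$$

For $\beta=\infty$, take $\bar r=1$. Otherwise $\lambda>1$, and we put $q=\beta/(\beta+\lambda)$, $\rho=q^{-1/\beta}$ and $\bar r=\max(r,\rho)$. The variable $\bar r/\rho-1$ is zero with probability $1-q$, and is otherwise distributed as $r-1$. Since $\beta\ge4$,

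$$\mathbf E(r-1)=\frac1{\beta-1}\le\frac4{3\beta},\qquad\mathbf E(r-1)^2=\frac2{(\beta-1)(\beta-2)}\le\frac{16}{3\beta^2}.$$

Using $q(1+\lambda/\beta)=1$, we obtain

$$Q(\bar r)\le\rho^2\Big[\Big(1+\frac{4q}{3\beta}\Big)^2+\frac{16\lambda q}{3\beta^2}\Big]\le\rho^2e^{16/(3\beta)}\le e^\delta.$$

Independence and $\mathbf E\ell_g^2\le C(g)$ then give (7):

$$Q(\bar r\ell_g)=(\mathbf E\bar r)^2C(g)+\lambda\mathrm{Var}(\bar r)\,\mathbf E\ell_g^2\le Q(\bar r)\,C(g).$$

The quadratic form $Q$ is positive semidefinite, and its bilinear form evaluated at $\bar Z$ and any variable $A$ is $\mathbf E[pA]$. By $p\ge0$, the Cauchy–Schwarz inequality and (7),

$$\mathbf E[pr\ell_g]\le\mathbf E[p\bar r\ell_g]\le\sqrt{W(f)\,e^\delta C(g)}.$$

On the other hand, Lemma 1 and Jensen's inequality give

$$\mathbf E[pr\ell_g]=W(f)\sum_i\bar u_ie^{-y_i(g-f)(X_i)}\ge W(f)\exp\Big(-\sum_i\bar u_iy_i(g-f)(X_i)\Big).$$

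Combining the two displays and taking logarithms proves the lemma. ∎

Call the weak learner *$\nu$-approximate*, for $0<\nu\le1$, if its edge is always at least $\nu$ times the largest edge in $\mathcal H$. The largest edge may be arbitrarily small.

**Theorem 5** *Let $\lambda\ge0$, and let $\hat f$ be the output of Algorithm 1.*

*(a) For any weak learner, with the product taken over the completed iterations,*

$$C(\hat f)\le e^\delta\prod_s\sqrt{1-2\gamma_s^2/L}.$$

*(b) For a $\nu$-approximate weak learner and every combination $g$ of norm at most $B>0$,*

$$C(\hat f)\le C(g)\exp\Big(\delta+\frac{4LB^2}{\nu^2S}\Big).$$

*(c) Let $0<\varepsilon\le1$ and $T=\log(1+(1+\lambda)\varepsilon)$. Choose $\beta=\infty$ if $(1+\lambda)\varepsilon\le2$, and $\beta=16T/\varepsilon$ otherwise. Under the assumptions of (b),*

$$S\ge\frac{128\,B^2\,T}{\nu^2\varepsilon^2}\quad\Longrightarrow\quad C(\hat f)\le e^\varepsilon C(g).$$

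**Proof** (a) Lemma 4 with $f=g=0$ gives $W(0)\le e^\delta$. Apply Corollary 3 and Lemma 1.

(b) Put $R_s=\log W(f_s)-\log C(g)-\delta$. This sequence is non-increasing. Consider iteration $s$, with normalized weights $\bar u$.

Rescaling ensures that $W(tf_{s-1})\ge W(f_{s-1})$ for all $t\in[0,1]$. The derivative of $W(tf_{s-1})$ at $t=1$ is therefore non-positive. As in (6), it equals $-\frac2n\sum_iu_iy_if_{s-1}(X_i)$. Hence $\sum_i\bar u_iy_if_{s-1}(X_i)\ge0$. Also, $\sum_i\bar u_iy_ig(X_i)\le B\gamma_s/\nu$. Lemma 4 now gives

$$R_{s-1}\le2B\gamma_s/\nu.$$

If the algorithm stops early, then $R_{s-1}\le0$ and Lemma 1 finishes the proof. The same holds if $R_S\le0$. Otherwise all $R_s$ are positive, and Corollary 3 gives

$$R_s\le R_{s-1}-aR_{s-1}^2,\qquad a=\frac{\nu^2}{4LB^2}.$$

Thus $1/R_s\ge1/R_{s-1}+a$, so $R_S\le1/(aS)$. Lemma 1 gives the claim.

(c) Suppose $(1+\lambda)\varepsilon\le2$. Then $\delta=0$ and $(1+\lambda)\varepsilon\le2T$. Hence $L\le2(1+\lambda)\le4T/\varepsilon$, and (b) suffices.

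Otherwise $\lambda>1$ and $T>1$. Since $\beta\ge16/\varepsilon$, we have $\log(1+\lambda/\beta)\le T$, and so $\delta\le8T/\beta=\varepsilon/2$. Since $L\le\beta$, the second term in the exponent of (b) is also at most $\varepsilon/2$. ∎

The normalized squared cost of AdaBoost is $\prod_s(1-\gamma_s^2)$. Part (a) therefore recovers the factor of two in [14, Theorem 5], and it covers every $\lambda$ and every sequence of error rates. In part (c), the count is of order $(1+\lambda)B^2/\varepsilon$ for $\lambda\le1/\varepsilon$, and it grows only logarithmically in $\lambda$ beyond that. The choice of $\beta$ does not require knowing $B$.

The guarantee carries over to the original criterion (1).

**Corollary 6** *Let $\tau>0$ and $0<\varepsilon\le1$. Run the algorithm as in Theorem 5(c) for $\lambda_j=(\tau/n)e^{j\varepsilon}$, $j=0,\dots,J$, where $J$ is the first index with $\lambda_J\ge\tau^2/(n\varepsilon)$. The output with the smallest value of $F$ satisfies $F(\hat f)\le e^\varepsilon F(g)$ for every $g$ of norm at most $B$. There are at most $2+\varepsilon^{-1}(\log(\tau/\varepsilon))_+$ runs.*

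**Proof** Put $\kappa=\tau/\sqrt n$, and write $C_\lambda$ for the cost. The Cauchy–Schwarz inequality gives $F^2\le(1+\kappa^2/\lambda)C_\lambda$.

Let $\mu$ and $\sigma$ be the mean and standard deviation of $\ell_g$, and put $\lambda^*=\kappa\mu/\sigma\in(0,\infty]$. If $\lambda^*$ is finite, the inequality is an equality for $g$ at $\lambda=\lambda^*$. Since $\sigma\le\sqrt n\,\mu$, we have $\lambda^*\ge\lambda_0$. Take the largest $j$ with $\lambda_j\le\lambda^*$. Then

$$(1+\kappa^2/\lambda_j)\,C_{\lambda_j}(g)\le e^\varepsilon F(g)^2.$$

For $j<J$, this follows from $\lambda_j\le\lambda^*<e^\varepsilon\lambda_j$. For $j=J$, it follows from $\kappa^2/\lambda_J\le\varepsilon$ and $C_{\lambda_J}(g)\le\mu^2+\kappa\mu\sigma\le F(g)^2$. By Theorem 5(c), run $j$ has $F(\hat f)^2\le e^{2\varepsilon}F(g)^2$. ∎

We next show that Theorem 5(c) is optimal in the worst case over training sets, for fixed $\nu$. The lower bound counts the weak learners in the output, so it holds however they and their coefficients are chosen.

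**Theorem 7** *There are absolute constants $\kappa_0,\varepsilon_0>0$ with the following property. For all $\lambda\ge0$, $B\ge1$ and $0<\varepsilon\le\varepsilon_0$, there are a training set, a class $\mathcal H$ and a combination $g$ of norm at most $B$ such that every clipped or unclipped combination $f$ of $S$ weak learners with $C(f)\le e^\varepsilon C(g)$ has*

$$S\ge\kappa_0\,B^2\varepsilon^{-2}\log(1+(1+\lambda)\varepsilon).$$

**Proof** Put $\Lambda=1+\lambda$. Inputs lie in $\{\pm1\}^N$, and the weak learners are the signed coordinates $\pm X^j$. We describe distributions with rational probabilities, which become training sets by repeating examples. Given $t>0$, we choose a rational $b\in[t/B,2t/B]$ and use the competitor

$$g=\frac t{bN}\sum_{j=1}^NX^j,$$

whose norm is at most $B$.

*Case 1: $\Lambda\varepsilon\le10^{-6}$.* There are two equally likely groups of examples. Within each group, the label and the coordinates are mutually independent. In group 0 they are all uniform. In group 1, each coordinate has mean $b$ and $\Pr(y=1)=11/21$.

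Let $f^\circ$ equal $0$ on group 0 and $t$ on group 1. Put $\ell^\circ=e^{-yf^\circ}$ and $p^\circ=\lambda\ell^\circ+(1-\lambda)\mathbf E\ell^\circ$. For $0\le t\le1/(10\Lambda)$,

$$|p^\circ-1|\le2\Lambda\sinh t\le0.21,\qquad p^\circ\ell^\circ\ge0.7.$$

In group 1, let $p^\circ_+$ be the value of $p^\circ$ at $y=1$. The ratio of $p^\circ\ell^\circ$ at $y=-1$ to its value at $y=1$ is $e^{2t}(1+2\lambda\sinh t/p^\circ_+)$. This ratio lies between $1+1.6\Lambda t$ and $e^{3\Lambda t}$. By continuity, it equals $11/10$ for some

$$\frac1{32\Lambda}\le t\le\frac1{10\Lambda}.$$

Fix this $t$, which does not depend on $b$. Then $p^\circ\ell^\circ y$ has mean zero in each group.

For any function $f$ of the input, put $\Delta=f-f^\circ$. Expanding the quadratic form gives

$$C(f)-Q(\ell^\circ)=2\mathbf E[p^\circ\ell^\circ(\cosh\Delta-1-y\sinh\Delta)]+Q(\ell_f-\ell^\circ).$$

The term containing $y\sinh\Delta$ vanishes by independence, so the first summand is at least $0.7\,\mathbf E\Delta^2$. Conditioning on the input and the group shows that the second is at least

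$$\lambda\,\mathbf E\big[\mathrm{Var}(y\mid\text{group})(\sinh f-\sinh f^\circ)^2\big]\ge0.99\,\lambda\,\mathbf E\Delta^2.$$

Consequently,

$$C(f)-Q(\ell^\circ)\ge\tfrac12\Lambda\,\mathbf E\Delta^2.\tag{8}$$

Taking $f=0$ shows that $Q(\ell^\circ)\le1$.

Now let $f$ be $A=\sum_ja_jX^j$ clipped at level $c$, with at most $S$ nonzero coefficients. Put $\sigma=\|a\|_2$, $m=\min(c,\sigma)$ and $K=\max(1,b^2S)$. Write $\mathbf E_0$ and $\mathbf E_1$ for the means within the two groups.

By symmetry, $\mathbf E_0f=0$. The groups can be coupled so that each coordinate differs with probability $b/2$. Since clipping is 1-Lipschitz,

$$\mathbf E_1f\le\min(c,b\|a\|_1)\le\sqrt K\,m.$$

For $\sigma>0$, we have pointwise

$$f^2\ge\frac{m^2}{\sigma^2}\min(A^2,\sigma^2)\ge\frac{m^2}{\sigma^2}\Big(A^2-\frac{A^4}{4\sigma^2}\Big).$$

Since $\mathbf E_0A^2=\sigma^2$ and $\mathbf E_0A^4\le3\sigma^4$, it follows that $\mathbf E_0f^2\ge m^2/4$. This is also true for $\sigma=0$. Therefore

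$$2\mathbf E\Delta^2\ge\frac{m^2}4+(t-\sqrt Km)_+^2\ge\frac{t^2}{16K},\tag{9}$$

where the last step considers whether or not $\sqrt Km\ge t/2$.

As $N\to\infty$, the bounded function $g$ tends to $f^\circ$ in probability. Choose $N$ so that $C(g)\le e^\varepsilon Q(\ell^\circ)$. If $C(f)\le e^\varepsilon C(g)$, then $C(f)-Q(\ell^\circ)\le e^{2\varepsilon}-1\le3\varepsilon$. By (8) and (9),

$$K\ge\frac{\Lambda t^2}{192\,\varepsilon}\ge\frac1{196608\,\Lambda\varepsilon}>1.$$

Thus $K=b^2S\le4t^2S/B^2$, and

$$S\ge\frac{\Lambda B^2}{768\,\varepsilon}\ge\frac{B^2\log(1+\Lambda\varepsilon)}{768\,\varepsilon^2}.$$

*Case 2: $\Lambda\varepsilon\ge20$ and $\varepsilon\le1/8$.* We use weak learners with independent errors, as in Freund's lower bound [5]. Let $y$ be uniform. Given $y$, let the variables $yX^j$ be independent with mean $b$. Take $t=2\varepsilon$, so that $b\le4\varepsilon/B\le1/2$. Since $C(g)\to e^{-4\varepsilon}$, we may choose $N$ with $C(g)\le e^{-2\varepsilon}$.

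Suppose $C(f)\le e^\varepsilon C(g)$, and put $\pi=\Pr(yf(X)\le0)$. Then $\mu=\mathbf E\ell_f<1$, so

$$e^{-\varepsilon}\ge C(f)\ge\mu^2+\lambda\pi(1-\mu)^2\ge\frac{\lambda\pi}{1+\lambda\pi}.$$

Hence $\pi\le1/(\lambda\varepsilon)$.

Let $P_+$ and $P_-$ be the laws, given $y=\pm1$, of the at most $S$ coordinates that $f$ uses. By the Cauchy–Schwarz inequality,

$$\pi\ge\frac12\sum\min(P_+,P_-)\ge\frac14\Big(\sum\sqrt{P_+P_-}\Big)^2\ge\frac14(1-b^2)^S\ge\frac14e^{-2b^2S}.$$

In the present range, $(\lambda\varepsilon/4)^2\ge1+\Lambda\varepsilon$. It follows that

$$S\ge\frac{B^2\log(\lambda\varepsilon/4)}{32\,\varepsilon^2}\ge\frac{B^2\log(1+\Lambda\varepsilon)}{64\,\varepsilon^2}.$$

*Case 3: $10^{-6}<\Lambda\varepsilon<20$.* Take $\varepsilon_0=10^{-9}$. Then $\varepsilon'=20/\Lambda$ satisfies $\varepsilon<\varepsilon'\le1/8$ and $\varepsilon'\le2\cdot10^7\varepsilon$. Accuracy $\varepsilon$ implies accuracy $\varepsilon'$, so the instance of Case 2 for $\varepsilon'$ gives the claim with a smaller absolute constant. ∎

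## 5 A limitation of unclipped boosting

EBBoost and VadaBoost return plain linear combinations. We show that no efficient method of that kind can match Theorem 5 once $\lambda$ exceeds one. The reduction adapts Natarajan's [12] use of exact covers for sparse linear systems.

**Theorem 8** *Fix $\lambda>1$. Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in $n$, $|\mathcal H|$, $B$ and $1/\varepsilon$ always returns an unclipped combination $f$ with $C(f)\le e^\varepsilon C(g)$ for all $g$ of norm at most $B$.*

**Proof** Given $N$ triples on $3q$ elements, deciding whether $q$ of them cover all elements is NP-complete [7]. We may assume that $N$ is large and that each element $e$ lies in $d_e\ge1$ triples, so $q\le N$. Implied constants below depend only on $\lambda$.

Put $M=N^2$ and $R=N^8$. Introduce a variable $b$, a variable $v_j$ for each triple $T_j$, and variables $z_1,\dots,z_{M+N}$.

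Any expression $\pm(b+\text{a sum of distinct other variables})$ can be made the margin of an example. To see this, give each variable other than $b$ a weak learner whose coefficient is half that variable. This weak learner predicts $+1$ if its variable is in the sum, and $-1$ otherwise. Add a constant weak learner whose coefficient is $b$ plus all the other coefficients. The label supplies the sign, and the change of variables is invertible.

The training set has three kinds of examples.

- *Constraints* have margin $-(b+z_l)$ for each $l$, and margin $b+\sum_{j:e\in T_j}v_j+\sum_{l\le M+d_e-1}z_l$ for each $e$. Each of these $m=M+N+3q$ examples is repeated $R$ times.
- *Anchors* have margins $b$ and $-b$, each repeated $mR$ times.
- *Counters* have margin $b+v_j$, once for each $j$.

There are $P=2mR$ anchors among $n=3mR+N$ examples. By (5),

$$\frac n\lambda C(f)=\min_\vartheta\Big(\sum_i(\ell_i-\vartheta)^2+\frac{n\vartheta^2}{\lambda-1}\Big).\tag{10}$$

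Let $A(\vartheta)=P(1-\vartheta)^2+n\vartheta^2/(\lambda-1)$ have minimum $A_0$ at $\vartheta_0$. Then $A(\vartheta)\ge A_0+P(\vartheta-\vartheta_0)^2$. Since $n/2\le P\le n$, we have $\frac{\lambda-1}{\lambda+1}\le\vartheta_0\le\frac{\lambda-1}\lambda$. Hence $c=\log(1/\vartheta_0)=\Theta(1)$.

Suppose a cover by $q$ triples exists. It covers each element exactly once. Set $b=0$ and $z_l=-c$. Set $v_j=(M+1)c$ on the cover and $v_j=c$ elsewhere. All constraints then have loss $\vartheta_0$, as do all but $q$ counters. This combination has norm $O(N^3)$ and satisfies

$$nC/\lambda\le A_0+q\vartheta_0^2.\tag{11}$$

Conversely, suppose a combination of any norm satisfies

$$nC/\lambda\le A_0+(q+\tfrac12)\vartheta_0^2.\tag{12}$$

Since $A_0\le A(1-1/\lambda)=n/\lambda-(n-P)/\lambda^2$, the right side of (12) is at most $n/\lambda$ for large $N$. Thus $C\le1$, and the minimizer $\vartheta$ in (10) is at most one. The anchors therefore contribute

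$$P\big((\cosh b-\vartheta)^2+\sinh^2b\big)\ge P(1-\vartheta)^2+Pb^2.$$

Counting each repeated constraint once in its sum, we obtain

$$P(\vartheta-\vartheta_0)^2+Pb^2+R\sum_{\text{constraints}}(\ell-\vartheta)^2+\sum_{\text{counters}}(\ell-\vartheta)^2\le(q+\tfrac12)\vartheta_0^2.\tag{13}$$

Hence $b$ and $\vartheta-\vartheta_0$ are $O(N^{-7/2})$, and every constraint has margin $c+O(N^{-7/2})$. It follows that $z_l=-c+O(N^{-7/2})$ and

$$\sum_{j:e\in T_j}v_j=(M+d_e)c+O(N^{-3/2})\ge N^2c.$$

Since $d_e\le N$, the triples with $v_j\ge Nc$ cover all elements. Each of their counters contributes $\vartheta_0^2-O(N^{-7/2})$ to (13). For large $N$, there can be at most $q$ of them, so a cover by $q$ triples exists.

The thresholds on $C$ in (11) and (12) are at most one and differ by $\Theta(1/n)$. An algorithm as in the statement, run with $B=O(N^3)$ and a sufficiently small $\varepsilon=\Theta(1/n)$, would therefore decide the covering problem. ∎

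## 6 Conclusions

Clipping the final vote extends the VadaBoost upper bound to every variance penalty, with nonnegative weights and a closed-form step. The resulting algorithm competes with every combination of norm $B$ on the original non-convex cost. Its iteration count, of order $B^2\varepsilon^{-2}\log(1+(1+\lambda)\varepsilon)$, is optimal for clipped and unclipped combinations alike. For $\lambda>1$, the same guarantee with an unclipped output is NP-hard.

These results concern optimization on the training set. The constants have not been optimized, and no experiments are reported. Whether penalties above one improve test error in practice remains to be studied.
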